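# A Short Proof of the Data-Dependent Regret Bounds for Adaptive Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bounds that Mohri and Yang (2016) state for AdaBCO. The argument follows one number, the minimum of the regularized objective, and relates it to the regret by one application of the divergence theorem. It gives the general bound and the data-dependent bound for smooth losses with their original constants, and it covers Lipschitz losses at the same time. We also show that the first two theorems are false as printed. Our versions include a stability condition, which the tuned algorithm enforces by a one-line test.

## 1 INTRODUCTION

In bandit convex optimization (BCO), a learner makes repeated decisions and sees only their costs. The same observation must serve both to evaluate a decision and to find a direction of improvement.

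Formally, let $\mathcal K\subset\mathbb R^n$ be compact and convex, with nonempty interior. In round $t$, the learner plays $y_t\in\mathcal K$ and observes the value $f_t(y_t)$ of a convex loss. Its regret is

$$\mathrm{Reg}_T=\max_{w\in\mathcal K}\sum_{t=1}^T\mathbb E[f_t(y_t)-f_t(w)].$$

Flaxman et al. (2005) obtained regret $\mathcal O(T^{3/4})$ for Lipschitz losses. Abernethy et al. (2008) used self-concordant barriers to reach $\tilde{\mathcal O}(\sqrt T)$ for linear losses. The rate $\tilde{\mathcal O}(T^{2/3})$ is due to Agarwal et al. (2010) under strong convexity and to Saha and Tewari (2011) under smoothness. Hazan and Levy (2014) obtained $\tilde{\mathcal O}(\sqrt T)$ under both. Second-order methods now achieve this last rate without either assumption (Bakhtiari et al., 2026).

Mohri and Yang (2016), henceforth MY, proposed a framework in which curvature is a matrix that changes from round to round. Their Theorem 1 bounds the regret on smoothed losses for a general parameter schedule. Their Theorems 2 and 3 tune the schedule to obtain data-dependent bounds for smooth and Lipschitz losses.

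We derive these results from three short lemmas, all proved here. Some repair is unavoidable, because MY's Theorems 1 and 2 already fail on an interval (Proposition 1). The changes are as follows.

- For the general bound, we keep the algorithm and add a stability condition. At a constant learning rate, this is the condition that MY's proof uses but their statement omits. In dimensions one and two, we also keep a bounded term that they explicitly neglect.
- For the smooth bound, the algorithm discards its gradient estimate when that condition fails, and computes its learning rate from the actual sampling ellipsoid. The printed inequality then holds exactly if the first learning rate is at most $1/(36C)$, where $C$ bounds the losses. MY's own cap, $1/(2nC)$, implies this for $n\ge18$. Without any cap, the inequality still holds unless its right side is only polylogarithmic in $T$. In that case we prove it only up to a polylogarithmic additive term.
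- For the Lipschitz bound, we also correct an exponent.

Section 2 fixes notation, and Section 3 describes the method and its sources. Sections 4 and 5 prove the bounds, and Section 6 compares the argument with earlier ones. The lemmas are proved in Appendix A and the counterexamples in Appendix B.

## 2 NOTATION

We write $a_{1:t}=\sum_{s\le t}a_s$ and $\|x\|_Q^2=x^\top Qx$. The norm $\|\cdot\|$ is Euclidean, with unit ball $\mathcal B^n$ and unit sphere $\mathcal S^n$. The vectors $v$ and $u$ are uniform on $\mathcal B^n$ and $\mathcal S^n$, respectively. The horizon is $T\ge2$.

**Definition 1.** *A function $f$ is $Q$-strongly convex, for $Q\succeq0$, if*

$$f(w)\ge f(z)+g^\top(w-z)+\tfrac12\|w-z\|_Q^2$$

*for all $w,z$ and all $g\in\partial f(z)$. It is $\beta$-smooth if, for all $w,z$,*

$$f(w)\le f(z)+\nabla f(z)^\top(w-z)+\tfrac\beta2\|w-z\|^2.$$

Throughout, $f_t$ is $Q_t$-strongly convex and $|f_t|\le C$ on $\mathcal K$. MY's pseudocode displays strong convexity only at the current iterate, but their proof uses the global property through their Lemma 4. Each $f_t$ is finite and convex near $\mathcal K$, so it is Lipschitz on $\mathcal K$ with some constant and differentiable almost everywhere.

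The loss and the parameters of round $t$ may depend on earlier rounds. We write $\mathbb E_t$ for expectation given those rounds. For the given $T$, we take $\eta_1,\dots,\eta_T$ to lie in a nonrandom compact subinterval of $(0,\infty)$. By induction on $t$, the iterates in our theorems then stay in a compact subset of $\operatorname{int}\mathcal K$ and the estimates are bounded, so all expectations exist.

## 3 OVERVIEW OF THE ARGUMENT

AdaBCO replaces each loss by a random quadratic $\ell_t$ and moves to the minimizer of $\ell_{1:t}+\mathcal R/\eta_t$, where $\mathcal R$ is a barrier. We need two facts:

1. The mean of $-\ell_t(w)$ bounds the regret of round $t$ against $w$, up to an exploration cost.
2. The minimum of the objective falls only a little in each round.

For the first fact, we apply the divergence theorem to the played loss and the gradient estimate together. The estimate is that of Flaxman et al. (2005), in the ellipsoidal form of Saha and Tewari (2011). He and Zhang (2026, Eq. (13)) use the joint identity for spherical gradient descent, and we combine it with matrix curvature. The optimistic smoothing in Lattimore (2024, Section 6.3) serves a similar purpose.

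For the second fact, we telescope minima, a standard technique for follow-the-regularized-leader (see McMahan, 2017). The closest statement is Theorem 3.2 of Tsai et al. (2023), which treats linear losses and has $\eta_{t-1}$ where we need $\eta_t$.

### 3.1 BACKGROUND ON BARRIERS

**Definition 2.** *A $\nu$-self-concordant barrier is a convex $C^3$ function $\mathcal R$ on $\operatorname{int}\mathcal K$ that tends to infinity at the boundary, and whose restriction $\phi$ to any line satisfies*

$$|\phi'''|\le2(\phi'')^{3/2},\qquad(\phi')^2\le\nu\phi''.$$

As usual, $\nabla^2\mathcal R\succ0$ and $\nu\ge1$; both are automatic for bounded $\mathcal K$. Let $x_1$ minimize $\mathcal R$, normalize $\mathcal R(x_1)=0$, and put $\Lambda=\nu\log T$. The following facts are classical (Nesterov, 2004, Chapter 4).

**Lemma 1.** *Let $F$ be $\mathcal R$ plus a convex quadratic. Let $x\in\operatorname{int}\mathcal K$ and $H=\nabla^2F(x)$.*

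*(a) If $\|h\|_H\le1$, then $x+h\in\mathcal K$.*

*(b) If $\|\nabla F(x)\|_{H^{-1}}\le r<1$, then $F(x)-\min F\le \dfrac{r^2}{2(1-r)}$.*

*(c) If $w\in\mathcal K$ and $0<\epsilon\le1$, then $\mathcal R((1-\epsilon)w+\epsilon x_1)\le\nu\log(1/\epsilon)$.*

## 4 THE ADAPTIVE FRAMEWORK

Algorithm 1 is MY's skeleton algorithm, with constants added to its objective. As in MY, the sampling ellipsoid must be feasible. By Lemma 1(a), any $\delta_t\le1$ ensures this, but larger feasible values are allowed.

> **Algorithm 1** AdaBCO
>
> For $t=1,\dots,T$:
>
> 1. Given $Q_t$, choose $0<\eta_t\le\eta_{t-1}$ and set $B_t=(\nabla^2\mathcal R(x_t)+\eta_tQ_{1:t})^{-1/2}$.
> 2. Choose $\delta_t>0$ with $x_t+\delta_tB_t\mathcal B^n\subset\mathcal K$.
> 3. Draw $u_t$ uniformly from $\mathcal S^n$ and play $y_t=x_t+\delta_tB_tu_t$.
> 4. Set $\hat g_t=nf_t(y_t)(\delta_tB_t)^{-1}u_t$.
> 5. Set $\ell_t(x)=\hat g_t^\top(x-x_t)+\frac12\|x-x_t\|_{Q_t}^2$, and let $x_{t+1}$ minimize $\Phi_t=\ell_{1:t}+\mathcal R/\eta_t$.

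Since $x_1$ does not depend on $\eta_0$, we may give $\eta_0$ any value in $[\eta_1,\infty]$. We call round $t$ *stable* if

$$\frac{nC}{\delta_t}+\frac1{2\eta_t}\le\frac1{\eta_{t-1}}.\tag{S}$$

At a constant learning rate, (S) reads $\eta nC/\delta_t\le\frac12$. MY's proof needs this inequality, but their hypothesis omits $\delta_t$. The dependence on $\eta_{t-1}$ accounts for the changing weight of the barrier. Proposition 1 shows that neither feature can simply be dropped.

### 4.1 TECHNICAL LEMMAS

The smoothed loss is $\hat f_t(x)=\mathbb E_v f_t(x+\delta_tB_tv)$. Whenever it appears, our assumptions on $f_t$ are understood to hold on $\mathcal K+\delta_tB_t\mathcal B^n$. The results on the true losses do not need this extension.

To treat both kinds of regularity together, set $(p,c_t)=(2,\beta_t)$ for $\beta_t$-smooth losses and $(p,c_t)=(1,L_t)$ for $L_t$-Lipschitz losses, with $c_t>0$. Define

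$$b_t=c_t\left(\tfrac1n\operatorname{tr}B_t^2\right)^{p/2}.$$

**Lemma 2.** *For every $w\in\mathcal K$:*

*(a) $\hat f_t(x_t)-\hat f_t(w)\le-\mathbb E_t\ell_t(w)$.*

*(b) For smooth or Lipschitz losses, $\mathbb E_tf_t(y_t)-f_t(w)\le-\mathbb E_t\ell_t(w)+b_t\delta_t^p$.*

**Lemma 3.** *Suppose that every round either is stable or has $\hat g_t$ replaced by zero. Then, for every $w\in\operatorname{int}\mathcal K$,*

$$-\ell_{1:T}(w)\le\sum_{t=1}^T\eta_t\|B_t\hat g_t\|^2+\frac{\mathcal R(w)}{\eta_T}.$$

For $T\ge3$, we apply these lemmas at $w'=(1-e/T)w+(e/T)x_1$. Lemma 1(c) and convexity give

$$\mathcal R(w')\le\Lambda-\nu,\qquad f_{1:T}(w')-f_{1:T}(w)\le2eC.\tag{1}$$

The second inequality also holds for the smoothed losses.

**Theorem 1** (General bound)**.** *Suppose that, for $t=1,\dots,T$, round $t$ is stable and $\eta_t\le1/(2nC)$. For $n\ge3$, Algorithm 1 satisfies*

$$\max_{w\in\mathcal K}\sum_{t=1}^T\mathbb E[\hat f_t(x_t)-\hat f_t(w)]\le\mathbb E\left[\sum_{t=1}^T\frac{\eta_t}{\delta_t^2}\big(nf_t(y_t)\big)^2+\frac{\nu\log T}{\eta_T}\right].$$

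*For $n\le2$, the same holds with $4C$ added to the right side.*

This is MY's Theorem 1 in the form in which they apply it: the left side is evaluated at $x_t$, and the barrier term is counted once.

*Proof.* For $T=2$, the left side is at most $4C$, which the claimed bound exceeds. Let $T\ge3$. Lemma 2(a), Lemma 3 and (1) give

$$\sum_t\mathbb E[\hat f_t(x_t)-\hat f_t(w)]\le2eC-\mathbb E\,\ell_{1:T}(w')\le2eC+\mathbb E\left[\sum_t\eta_t\|B_t\hat g_t\|^2+\frac{\Lambda-\nu}{\eta_T}\right].$$

Here $\|B_t\hat g_t\|=n|f_t(y_t)|/\delta_t$. Also $2eC-\nu/\eta_T\le2(e-n)C$, which is negative for $n\ge3$ and always below $4C$. ∎

## 5 AdaBCO FOR SMOOTH AND LIPSCHITZ LOSSES

By Lemmas 2(b) and 3, a stable round costs at most $b_t\delta_t^p+\eta_tn^2C^2/\delta_t^2$. We choose $\delta_t$ to make these terms equal. Their sum is then

$$m_t=\alpha_t\eta_t^\gamma,\qquad\text{where}\quad\gamma=\frac p{p+2},\quad\alpha_t=2b_t^{1-\gamma}(nC)^{2\gamma}.$$

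> **Algorithm 2** Tuned AdaBCO
>
> Run Algorithm 1 with $\eta_0=\infty$ and the following rules.
>
> 1. Choose $\eta_t$ to solve $\eta_t^{1+\gamma}\alpha_{1:t}=\Lambda$.
> 2. Set $\delta_t=(\eta_tn^2C^2/b_t)^{1/(p+2)}$.
> 3. If the round is unstable, replace $\hat g_t$ by zero.

The first rule is a scalar equation, in which $\alpha_t$ depends on $\eta_t$ through $B_t$. The product $\eta_t^\gamma\alpha_t$ is a positive multiple of

$$\left[\operatorname{tr}\big(\nabla^2\mathcal R(x_t)/\eta_t+Q_{1:t}\big)^{-1}\right]^\gamma,$$

which is nondecreasing in $\eta_t$. The left side of the equation therefore increases continuously from $0$ to $\infty$, and there is exactly one solution. These solutions decrease with $t$ because $\alpha_{1:t}$ increases.

For smooth losses, the first two rules are MY's formulas with one change. They compute the newest summand of $\alpha_{1:t}$ without $Q_{1:t}$, which does not ensure the monotonicity of $\eta_t$ that their proof uses.

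Implicit tuning appears in Bartlett et al. (2007), and comparing a round's cost with the increment of $1/\eta_t$ is familiar from AdaHedge (de Rooij et al., 2014). Thune et al. (2019) discard destabilizing feedback in delayed bandits.

**Theorem 2** (Data-dependent bounds)**.** *Run Algorithm 2, and assume, as MY do, that its sampling ellipsoids are feasible. For smooth losses, let*

$$M=\mathbb E\left[\frac52(\nu\log T)^{1/3}\left(\sum_{t=1}^T\sqrt{4\beta_tnC^2\operatorname{tr}B_t^2}\right)^{2/3}\right].$$

*For Lipschitz losses, let*

$$M=\mathbb E\left[\frac73(\nu\log T)^{1/4}\left(\sum_{t=1}^T2\big(L_t^2nC^2\operatorname{tr}B_t^2\big)^{1/3}\right)^{3/4}\right].$$

*(a) If $\eta_1\le1/(36C)$, then $\mathrm{Reg}_T\le M$.*

*(b) Otherwise, let $\Delta=14C+56C\Lambda\log(36C\eta_1)$. Then $\mathrm{Reg}_T\le M+\Delta$. Moreover, $\mathrm{Reg}_T\le M$ whenever $M\ge\frac52\Delta\log T$.*

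For a fixed first loss, the monotonicity above gives $\eta_1=\mathcal O(\Lambda)$, so $\Delta$ is polylogarithmic in $T$.

*Proof.* In both cases, $M=(2+\gamma)\Lambda\,\mathbb E[1/\eta_T]$. For $T\le3$, every claimed bound exceeds the trivial bound $2CT$. We may thus assume $T\ge4$, so that $\Lambda\ge4/3$.

Put $\kappa_t=\eta_t/\eta_{t-1}$. The tuning rule and Bernoulli's inequality give

$$1-\kappa_t\ \le\ \frac{\eta_tm_t}{\Lambda}=1-\kappa_t^{1+\gamma}\ \le\ (1+\gamma)(1-\kappa_t).\tag{2}$$

After multiplication by $\Lambda/\eta_t$, the upper bound telescopes to $m_{1:T}\le(1+\gamma)\Lambda/\eta_T$.

Fix $w\in\mathcal K$ and define

$$D_t=f_t(y_t)-f_t(w')+\ell_t(w')+\eta_t\|B_t\hat g_t\|^2.$$

By Lemma 3 and (1), the regret against $w$ is at most $\mathbb E[D_{1:T}+(\Lambda-\nu)/\eta_T]+2eC$. Stability is decided before $u_t$ is drawn, so we can bound $D_t$ in two cases.

*Stable rounds.* Lemma 2(b) gives $\mathbb E_tD_t\le m_t$.

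*Unstable rounds.* Here $\hat g_t=0$. Strong convexity at the midpoint $z$ of $x_t$ and $w'$ gives

$$\ell_t(w')=\tfrac12\|w'-x_t\|_{Q_t}^2\le2f_t(x_t)+2f_t(w')-4f_t(z),$$

and hence $D_t\le8C$.

To compare this with $m_t$, put $\rho=\eta_tnC/\delta_t$, so that $\eta_tm_t=2\rho^2$. If $\rho\le1/3$, then (2) would give $\kappa_t\ge5/6\ge\rho+1/2$, which is (S). Thus $\rho>1/3$ and

$$m_t>\frac2{9\eta_t}.\tag{3}$$

In particular, $D_t\le m_t$ if $\eta_t\le1/(36C)$.

Let $N$ count the unstable rounds with $\eta_t>1/(36C)$. Summing over all rounds yields

$$\mathrm{Reg}_T\le M+\mathbb E[8CN+2eC-\nu/\eta_T].\tag{4}$$

In case (a), $N=0$ and $\nu/\eta_T\ge36C$, which proves the claim.

In case (b), (2) and (3) give $\kappa_t\le1-1/(7\Lambda)$ in each unstable round. Therefore $N\le1+7\Lambda\log(36C\eta_1)$, and $8CN+2eC\le\Delta$. Both claims follow from (4), since $\mathbb E[\nu/\eta_T]=M/((2+\gamma)\log T)$. ∎

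## 6 APPLICATIONS AND COMPARISON WITH EARLIER PROOFS

Since $\operatorname{tr}B_t^2=\sum_j\lambda_j(B_t^2)$, the smooth bound is exactly the expression in MY's Theorem 2.

Their Lipschitz bound has $L_t\operatorname{tr}B_t$ where ours has $L_t^2\operatorname{tr}B_t^2$. The square makes the bound scale linearly with the losses. Our overall constant is $\frac73\cdot2^{3/4}<4$, against their $5$. Thus our expression is at most theirs whenever $L_t\|B_t\|_{\rm op}\le1$ for all $t$, for example when $L_t\operatorname{diam}\mathcal K\le2$.

Feasibility can always be enforced. Any larger value of $c_t$ is still a valid regularity constant, and $\delta_t$ tends continuously to zero as $c_t$ grows. So whenever $\delta_t>1$, the learner may raise $c_t$ until $\delta_t=1$. This recovers the four classical rates.

**Corollary 1.** *Suppose that the original constants $c_t$ are uniformly bounded and are raised in this way. Then the regret is $\tilde{\mathcal O}(T^{2/3})$ for smooth losses and $\tilde{\mathcal O}(T^{3/4})$ for Lipschitz losses. If $Q_t\succeq\sigma I$ for a fixed $\sigma>0$, these rates improve to $\tilde{\mathcal O}(\sqrt T)$ and $\tilde{\mathcal O}(T^{2/3})$.*

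*Proof.* If $c_t$ was raised, then $m_t=2n^2C^2\eta_t$. Otherwise $m_t=\mathcal O((\eta_t\operatorname{tr}B_t^2)^\gamma)$. Lemma 1(a) gives $\operatorname{tr}B_t^2=\mathcal O(1)$, and strong convexity gives $\eta_t\operatorname{tr}B_t^2\le n/(\sigma t)$. For any $\xi\ge1$, summing the lower bound in (2) yields

$$\frac\Lambda{\eta_T}\le\Lambda\xi+\sum_{t:\,\eta_t<1/\xi}m_t.$$

Take $\xi=T^{1/(1+\gamma)}$ in general and $\xi=\sqrt T$ under strong convexity, and apply Theorem 2. ∎

We know of no proof of MY's bounds other than their own, which rests on nine lemmas, two of them quoted. Several of its steps are no longer needed:

| Step in MY | Replacement |
|---|---|
| Be-the-leader induction and a bound on the distance between iterates | A bound on the fall of $\min\Phi_t$ |
| Strong convexity of $\hat f_t$ and a four-term regret decomposition | One identity; Theorem 2 never uses $\hat f_t$ |
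| Case analysis with the Minkowski functional | Concavity of $e^{-\mathcal R/\nu}$ |
| Auxiliary ellipsoids and an induction on normalized sums | The identity in (2) |
| Separate smooth and Lipschitz proofs | One proof with a parameter $p$ |

The related analyses of Hazan and Levy (2014) and Lattimore (2024, Chapter 6) assume a fixed scalar curvature. Luo et al. (2022) allow varying scalar curvature that is revealed after each play. To handle decreasing learning rates, they lift the problem to a cone with a logarithmically homogeneous barrier. In Lemma 3, the extra barrier term caused by a decreasing rate is nonnegative and is simply dropped.

Finally, the following result shows why the printed statements had to change.

**Proposition 1.** *For all large $T$, there are examples with $n=C=1$, affine losses, $\delta_t\le1$ and nonincreasing $\eta_t\le1/2$ in which:*

*(i) MY's Algorithm 2 has regret $\Omega(T)$, while the right sides of their general and smooth bounds are $\mathcal O(T^{2/3}\log T)$.*

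*(ii) Algorithm 1 satisfies $\eta_tnC/\delta_t\le1/2$ in every round and has regret $\Omega(T)$, while the right side of the general bound is $\mathcal O(T^{3/4}\log T)$.*

## 7 CONCLUSION

The AdaBCO guarantees follow from an integration identity and a one-dimensional estimate for barriers. Once stability is enforced, these give the original data-dependent bound for smooth losses, including its constant and its dependence on the curvature matrices. We do not know whether $\Delta$ is needed in the remaining case of Theorem 2(b).

## References

Abernethy, J., E. Hazan, and A. Rakhlin (2008). Competing in the dark: An efficient algorithm for bandit linear optimization. In *COLT*.

Agarwal, A., O. Dekel, and L. Xiao (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*.

Bakhtiari, A., K. Jamieson, T. Lattimore, and L. Ratliff (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.

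Bartlett, P. L., E. Hazan, and A. Rakhlin (2007). Adaptive online gradient descent. In *NIPS*.

de Rooij, S., T. van Erven, P. D. Grünwald, and W. M. Koolen (2014). Follow the leader if you can, hedge if you must. *JMLR 15*.

Flaxman, A. D., A. T. Kalai, and H. B. McMahan (2005). Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*.

Hazan, E. and K. Y. Levy (2014). Bandit convex optimization: Towards tight bounds. In *NIPS*.

He, L. and L. Zhang (2026). Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942.

Lattimore, T. (2024). *Bandit Convex Optimisation*. arXiv:2402.06535.

Luo, H., M. Zhang, and P. Zhao (2022). Adaptive bandit convex optimization with heterogeneous curvature. arXiv:2202.06150.

McMahan, H. B. (2017). A survey of algorithms and analysis for adaptive online learning. *JMLR 18*.

Mohri, M. and S. Yang (2016). Adaptive algorithms and data-dependent guarantees for bandit convex optimization. In *UAI*.

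Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization: A Basic Course*. Springer.

Saha, A. and A. Tewari (2011). Improved regret guarantees for online smooth convex optimization with bandit feedback. In *AISTATS*.

Thune, T. S., N. Cesa-Bianchi, and Y. Seldin (2019). Nonstochastic multiarmed bandits with unrestricted delays. In *NeurIPS*.

Tsai, C.-E., Y.-T. Lin, and Y.-H. Li (2023). Data-dependent bounds for online portfolio selection without Lipschitzness and smoothness. arXiv:2305.13946.

# APPENDIX

## A TECHNICAL LEMMAS

### A.1 BARRIERS ALONG A LINE

*Proof of Lemma 1.* Let $\|h\|_H=1$, and put $\phi(s)=F(x+sh)$ for $s\ge0$ until the ray meets the boundary. Adding a convex quadratic preserves $|\phi'''|\le2(\phi'')^{3/2}$. Thus $(\phi'')^{-1/2}$ is $1$-Lipschitz and equals $1$ at zero.

(a) For $s<1$, we get $\phi''(s)\le(1-s)^{-2}$. So $\phi$ cannot blow up, and the ray cannot meet the boundary, before $s=1$.

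(b) We also get $\phi''(s)\ge(1+s)^{-2}$, so $\phi'(s)\ge-r+s/(1+s)$. This lower bound is increasing and concave, starts at $-r$, and vanishes at $r/(1-r)$. Its negative part lies within a triangle of area $r^2/(2(1-r))$. Hence $F$ falls by at most this amount along any ray from $x$.

(c) The inequality $(\phi')^2\le\nu\phi''$ in Definition 2 says that $e^{-\mathcal R/\nu}$ is concave. This function extends continuously by zero to the boundary and equals $1$ at $x_1$. Its value at $(1-\epsilon)w+\epsilon x_1$ is therefore at least $\epsilon$. ∎

### A.2 THE REGRET OF ONE ROUND

*Proof of Lemma 2.* Condition on the past and drop the index $t$. Put $A=\delta B$ and $z=x+Av$. For a Lipschitz field $V$ on the ball, the divergence theorem reads $n\,\mathbb E[u^\top V(u)]=\mathbb E[\operatorname{div}V(v)]$. With $V(v)=f(x+Av)\,(A^{-1}(w-x)+\theta v/n)$, it gives

$$\mathbb E\big[\theta f(y)+\hat g^\top(w-x)\big]=\mathbb E\big[\theta f(z)+\nabla f(z)^\top(w-x+\theta Av/n)\big].$$

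(a) Take $\theta=0$. By strong convexity at $z$,

$$\mathbb E\ell(w)\le\mathbb E[f(z+w-x)-f(z)]=\hat f(w)-\hat f(x).$$

(b) Take $\theta=1$. The right side of the identity equals

$$\mathbb E\big[f(z)+\nabla f(z)^\top(w-z)\big]+\frac{n+1}n\,\mathbb E\big[\nabla f(z)^\top Av\big].$$

By strong convexity and Jensen's inequality, the first term is at most $f(w)-\frac12\|w-x\|_Q^2$.

For the second term, we have $\mathbb E[\nabla f(z)^\top Av]\le c\,\mathbb E\|Av\|^p$. This is immediate for Lipschitz $f$. For smooth $f$, adding the smoothness inequalities at $x$ and $z$ gives $(\nabla f(z)-\nabla f(x))^\top Av\le\beta\|Av\|^2$, and $\mathbb Ev=0$. Finally, $\mathbb E[uu^\top]=I/n$, so

$$\mathbb E\|Av\|^p=\frac n{n+p}\,\mathbb E\|Au\|^p\le\frac n{n+1}\left(\tfrac1n\operatorname{tr}A^2\right)^{p/2}.$$

The second term is therefore at most $b\delta^p$. ∎

### A.3 THE MINIMUM OF THE OBJECTIVE

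*Proof of Lemma 3.* Put $G_t=\|B_t\hat g_t\|\le nC/\delta_t$. Since $\min\Phi_0=0$ and $\Phi_T(w)\ge\min\Phi_T$, it suffices to show that

$$\min\Phi_t\ge\min\Phi_{t-1}-\eta_tG_t^2.$$

We have $\Phi_t\ge\Phi_{t-1}+\ell_t$ because $\mathcal R\ge0$. If $\hat g_t=0$, then $\ell_t\ge0$ and we are done.

Otherwise the round is stable. Let $F=\eta_{t-1}(\Phi_{t-1}+\ell_t)$. Since $x_t$ is an interior minimizer of $\Phi_{t-1}$,

$$F(x_t)=\eta_{t-1}\min\Phi_{t-1},\qquad\nabla F(x_t)=\eta_{t-1}\hat g_t,\qquad\nabla^2F(x_t)\succeq B_t^{-2}.$$

Condition (S) gives $1/\eta_{t-1}-G_t\ge1/(2\eta_t)$. So Lemma 1(b) applies with $r=\eta_{t-1}G_t<1$, and

$$\min\Phi_{t-1}-\min\Phi_t\le\frac{G_t^2}{2(1/\eta_{t-1}-G_t)}\le\eta_tG_t^2.\qquad∎$$

## B COUNTEREXAMPLES TO THE PRINTED STATEMENTS

This appendix is not used in the proofs of the upper bounds.

*Proof of Proposition 1.* Take $\mathcal K=[-1,1]$, $Q_t=0$ and $\mathcal R(x)=-\log(1-x^2)$, which is a $\nu$-self-concordant barrier for every $\nu\ge1$. For affine losses, the smoothed and true expected regrets coincide. With $S_t=\hat g_{1:t}$, we have $\mathcal R'(x_t)=-\eta_{t-1}S_{t-1}$ for $t\ge2$. Also,

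$$\max\left\{|\mathcal R'(x)|,\frac1{1-|x|}\right\}\le\sqrt{\mathcal R''(x)}\le\frac2{1-|x|}.$$

We use two kinds of rounds.

A *kick* has $f_t\equiv1$. Then $\hat g_t$ has a uniformly random sign, and for $t\ge2$,

$$|\hat g_t|\ge\frac1{\delta_t}\max\left\{\eta_{t-1}|S_{t-1}|,\frac1{1-|x_t|}\right\}.\tag{5}$$

A *trap* has $f_t(x)=(x-1)/4$. If $S_{t-1}\le0$, then $x_t\ge0$ and $|f_t(y_t)|\le(1-x_t)/2$. In that case $|\hat g_t|\le1/\delta_t$, and the round's expected regret against $-1$ is at least $1/4$.

Every loss below is minimized at $-1$. Consequently, if all rounds after $k$ are traps and $S_k\le-\sum_{t>k}1/\delta_t$ with probability at least $q$, then

$$\mathrm{Reg}_T\ge q(T-k)/4.\tag{6}$$

(i) Choose $\nu=60$ and $\beta_t=16\Lambda^2\mathcal R''(x_t)$. These constants are not tight, but MY's statement permits them. Their formulas give

$$\alpha_t=8\Lambda,\qquad\eta_t=\frac{t^{-2/3}}4,\qquad\delta_t^2=\frac{t^{-1/3}}{8\Lambda},\qquad\frac{\eta_t^2}{\delta_t^2}=\frac\Lambda{2t}.$$

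Both claimed bounds are at most $10\Lambda T^{2/3}$.

Use $k=\lfloor\Lambda/18\rfloor$ kicks, followed by traps. We have $|S_1|=\sqrt2/\delta_1\ge2$. For $2\le t\le k$, (5) gives $|\hat g_t|\ge3|S_{t-1}|$. Hence $|S_k|\ge2^k\ge T^2$ for large $T$, and $S_k$ has the sign of $u_k$. Since $\sum_t1/\delta_t=o(T^2)$, (6) applies with $q=1/2$.

(ii) Take $\nu=1$, and begin with $f_t(x)=(1+x)/4$, $\delta_t=1$ and $\eta_t=\eta_0=T^{-1/2}$. Theorem 1, applied to $T$ such rounds, gives $\sum_t\mathbb E[1+x_t]=\mathcal O(\sqrt T\log T)$. By Markov's inequality, for large $T$ there is a fixed $k\in[2,T/2]$ such that $1+x_k\le T^{-1/3}$ with probability at least $1/2$.

Make round $k$ a kick, with $\eta_k=T^{-3/4}$ and $\delta_k=2\eta_k$. On that event, (5) gives

$$|\hat g_k|\ge\tfrac12\max\{T^{1/4}|S_{k-1}|,\ T^{13/12}\}.$$

Thus $S_k\le-T$ with probability at least $1/4$ for large $T$. Finish with traps, using $\eta_t=T^{-3/4}$ and $\delta_t=1$. By (6), the regret is at least $T/32$. The claimed bound is at most $\sqrt T+\frac14T^{3/4}+T^{3/4}\log T$. ∎
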